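# Limits of Distributed Model Predictive Control with Adaptive Terminal Sets and Fixed Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the terminal region of distributed model predictive control (DMPC) can be enlarged by choosing the terminal controller and the sizes of the local terminal sets online, while the separable value function stays fixed. Darivianakis, Eichler and Lygeros cast this design as a semidefinite program and state that initial feasibility implies asymptotic stability. We show that convergence can fail, and that neither another convex formulation nor a longer horizon restores it in general. For every $\theta\in(0,1]$ there is a network of 52 planar subsystems on which every convex terminal constraint that covers the intended terminal sets, even after they are shrunk by $\theta$, traps states away from the origin at every horizon $T\ge3$. If convexity is dropped but the value function must still decrease, covering any fixed fraction of these sets is NP-hard. Redesigning the value function offline helps little: on a network of $M$ scalar subsystems, no sum of monotone local functions decreases on a convex set that covers the fraction $64(\log_2M)/M$. Finally, we weight each local value function inversely to the radius of its terminal set. The resulting semidefinite program has the same feasible states and coupling structure as the original one, and it is exponentially stabilizing whenever its terminal region has nonempty interior.

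## 1. Introduction

Model predictive control (MPC) is usually stabilized by a terminal set and a terminal cost, here called the value function, which decreases on that set [2]. In a network, both must follow the coupling structure if the online problem is to be solved by distributed optimization. The standard design uses a sum of local quadratic functions and a structured terminal controller, computed offline [3, 4]. The associated terminal sets can be small, so several schemes adapt local sets online [4–8].

Darivianakis, Eichler and Lygeros [1] go further. They keep the offline value function, but make both the terminal gain and the radii of the local ellipsoids decision variables. Invariance and Lyapunov decrease are expressed by linear matrix inequalities (LMIs), so that a single semidefinite program is solved at each step. Their decrease condition is reused for reference tracking in [9, Proposition 3.4].

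In centralized MPC, online design or interpolation of terminal controllers is accompanied by a change of the value function [10–12]. Value functions tailored to large terminal sets are constructed in [13, 14]. Without terminal conditions, long horizons give stability on compact subsets of the interior of the viability kernel [15]. Known negative results concern stabilization with bounded gains [16], verification of control invariance [17], verification of MPC stability [18], and monotone nonlinear systems without separable Lyapunov functions [19]. We know of no earlier lower bound on the terminal region attainable by the joint online design of [1].

In this paper, we prove such bounds. The benchmark is the union $\mathcal X^\star$ of the terminal sets that satisfy the invariance and decrease conditions which [1] sets out to impose.

1. The LMIs of [1] encode a decrease condition weighted by the inverse radii. Theorem 5 of [1] and the convergence claim in its Proposition 2 are false, already for three scalar subsystems.
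2. With the offline value function, no convex terminal constraint covers a fixed fraction of $\mathcal X^\star$ and guarantees convergence on all networks (Theorem 1). For each fraction, one network defeats all such constraints and all horizons $T\ge3$.
3. Unless P = NP, no terminal set with a polynomial-time membership test covers a fixed fraction of $\mathcal X^\star$ while the offline value function decreases on it, even under nonlinear centralized control (Theorem 2).
4. If any fixed sum of monotone local functions is allowed, convex terminal sets on which it decreases cover only a fraction $O(\log M/M)$ in the worst case (Theorem 3).
5. A separable value function that depends on the radii gives exponential stability on the whole feasible set of [1], provided the terminal region has nonempty interior (Theorem 4).

Our numbering and statements about [1] refer to its arXiv version. Its recursive feasibility argument is not affected, nor are schemes with an offline gain such as [4, 7, 8].

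Section 2 states the problem, and Section 3 contains the main results. Section 4 gives two small examples, and Section 5 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm, or the corresponding induced norms. The vectors $e_i$ are unit vectors, and $\mathbf 1$ is the vector of ones. We write $x_i$ for the state of subsystem $i$ and $x(t)$ for the state at time $t$. We set $0/0=0$ and $c/0=\infty$ for $c>0$.

## 2. Problem formulation

### 2.1. Constrained linear networks

Consider $x^+=Ax+Bu$, split into $M$ subsystems
$$x_i^+=\sum_{j\in\mathcal N_i}A_{ij}x_j+B_iu_i,\qquad i\in\mathcal N_i. \tag{1}$$
The pair $(A,B)$ is controllable. The constraint sets $\mathcal X$ and $\mathcal U$ are compact polytopes, given by local inequalities, with the origin in their interior. The stage cost $\ell=\sum_i\ell_i$ is positive definite, where
$$\ell_i=x_{\mathcal N_i}^\top Q_ix_{\mathcal N_i}+u_i^\top R_iu_i,\qquad Q_i\succeq0,\quad R_i\succ0.$$
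The offline value function is $V(x)=\sum_iV_i(x_i)$, with $V_i(x_i)=x_i^\top P_ix_i$ and $P_i\succ0$.

### 2.2. MPC formulation with adaptive terminal sets

For a terminal set $\mathcal C$ and a horizon $T$, the MPC problem is
$$\min\ V(x(T))+\sum_{t=0}^{T-1}\ell(x(t),u(t))\quad\text{s.t.}\quad(1),\quad(x(t),u(t))\in\mathcal X\times\mathcal U\ \ (t<T),\quad x(T)\in\mathcal C. \tag{$\mathcal P$}$$
The usual stability certificate [2] is the following. It places no restriction on the terminal controller.

**Definition 1.** A set $\mathcal C\subseteq\mathcal X$ and a function $W\ge0$ are *compatible* if every $x\in\mathcal C$ admits $u\in\mathcal U$ with $x^+\in\mathcal C$ and $W(x^+)+\ell(x,u)\le W(x)$.

The local terminal sets of [1] are $\{x_i^\top Z_ix_i\le\alpha_i\}$. After a local change of coordinates we may take $Z_i=I$. With radii $a_i=\alpha_i^{1/2}$, their product is
$$\mathcal E(a)=\{x:\|x_i\|\le a_i\text{ for all }i\}.$$
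All our examples have $P_i=Z_i=I$.

A *design* is a pair $(a,Y)$ with $a\ge0$ and $Y_{ij}=0$ for $j\notin\mathcal N_i$. Let $D=\operatorname{diag}(a_iI)$. With each vector $s$ we associate $x=Ds$, $u=Ys$ and $x^+=Ax+Bu$. If $a>0$, this is the terminal controller $u=Kx$ with $K=YD^{-1}$.

The design is *admissible* if there are $\lambda_{ij}\ge0$ with $\sum_{j\in\mathcal N_i}\lambda_{ij}\le a_i$ such that
$$\|x_i^+\|^2/a_i\le\sum_{j\in\mathcal N_i}\lambda_{ij}\|s_j\|^2\quad\text{for all }s\text{ and }i, \tag{2a}$$
$$(x,u)\in\mathcal X\times\mathcal U\quad\text{whenever }\|s_j\|\le1\text{ for all }j. \tag{2b}$$
Condition (2a) is the Schur complement form of [1, (6)]. Condition (2b) is equivalent to [1, (7)–(8)]: a row $\sum_jc_j^\top s_j\le g$ holds exactly when $\sum_j\|c_j\|\le g$, and then the numbers $\|c_j\|$ are valid multipliers. For $a>0$ and $F=A+BK$, the Cauchy–Schwarz inequality shows that (2a) follows from
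$$\sum_j\|F_{ij}\|a_j\le a_i\quad\text{for all }i. \tag{3}$$

An admissible design with $a>0$ is *certified* if
$$\sum_i\big[V_i(x_i^+)+\ell_i(x,u)-V_i(x_i)\big]\le0\quad\text{for all }s. \tag{4}$$
This is the structured Lyapunov condition [1, (9c)–(9d)] with the relaxation terms eliminated. Let $\mathcal X^\star$ be the union of $\mathcal E(a)$ over the certified designs. It is compatible with $V$. All our networks have a certified design, so $V$ is always a legitimate offline choice.

In place of (4), the scheme of [1] imposes the LMIs [1, (10)–(11)]. Up to a permutation of blocks, they read
$$\begin{bmatrix}a_iP_{ii}+H_i&G_i^\top\\G_i&a_i\operatorname{diag}(P_i^{-1},I,I)\end{bmatrix}\succeq0\ \ \text{for all }i,\qquad\sum_is_{\mathcal N_i}^\top H_is_{\mathcal N_i}\le0\ \ \text{for all }s. \tag{5}$$
Here the $H_i$ are free symmetric matrices, $s_{\mathcal N_i}^\top P_{ii}s_{\mathcal N_i}=V_i(s_i)$, and $G_is_{\mathcal N_i}=(x_i^+,Q_i^{1/2}x_{\mathcal N_i},R_i^{1/2}u_i)$.

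An admissible design for which (5) is solvable is *LMI-feasible*. Let $\widetilde{\mathcal X}$ be the union of $\mathcal E(a)$ over these designs. The LMI-feasible designs form a convex set, so $\widetilde{\mathcal X}$ is convex. The scheme of [1] is Problem $(\mathcal P)$ with $\mathcal C=\widetilde{\mathcal X}$.

## 3. Limits of adaptive distributed MPC

### 3.1. The stability LMIs

We begin by identifying what (5) certifies.

**Proposition 1.** *The LMIs (5) are solvable if and only if*
$$\sum_i\left[\frac{V_i(x_i^+)+\ell_i(x,u)}{a_i}-\frac{V_i(x_i)}{a_i}\right]\le0\quad\text{for all }s. \tag{6}$$

*Proof.* We have $a_iV_i(s_i)=V_i(x_i)/a_i$. By the Schur complement, the $i$-th LMI states that $s_{\mathcal N_i}^\top H_is_{\mathcal N_i}$ is at least the $i$-th summand of (6). For $a_i=0$, both statements reduce to $G_i=0$ and $H_i\succeq0$. Summing gives (6). Conversely, let $H_i$ be the matrix of the $i$-th summand. ∎

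The proof of [1, Theorem 5] treats (4) and (6) as equivalent. They agree when all radii are equal. In general, dividing the summands by different radii changes the inequality, as Section 4.1 illustrates.

### 3.2. Convex terminal constraints

One might try to replace (5) by other convex conditions. Any convex constraint on $x(T)$ and on auxiliary variables that do not enter the cost projects to a convex terminal set. The next theorem therefore covers all such formulations, whatever their size.

**Theorem 1.** *For every $\theta\in(0,1]$ there is a network of 52 subsystems with two states each, and with $V(x)=\|x\|^2$, that has the following property. Let $\mathcal C$ be a convex set containing $\theta\mathcal X^\star$, or any set containing $\theta\widetilde{\mathcal X}$. For every $T\ge3$ there is a compact set $\Omega_T$, with nonempty interior and $0\notin\Omega_T$, such that:*

- *Problem $(\mathcal P)$ is feasible and has a unique optimal input sequence at every state of $\Omega_T$;*
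- *$\Omega_T$ is invariant under the MPC closed loop and contains a closed-loop equilibrium.*

The network consists of a source, fifty relays and a collector. The collector attenuates each relay separately but amplifies their common motion, so certified sets have a convex hull that is too large. The source has two unstable components that exchange places at each step. The optimal plan holds one of them back at its first step. As the horizon recedes, the two components are held back in turn.

*Proof.* **Step 1: the network.** Let $L=2000/\theta$, and let $\varepsilon>0$ be a sufficiently small absolute constant. All constants in $O(\cdot)$ are independent of $\theta$ and $T$. Write the source state as $x_{\rm s}=L\xi$, and let $\Pi$ exchange the two coordinates of $\mathbb R^2$. The dynamics and input constraints are
$$\begin{aligned}
\xi^+&=2\Pi\xi+\mu\mathbf 1+\nu,&&\mu\in[-\tfrac12,1],\ \ \nu\in[-\tfrac12,1]^2,\\
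x_k^+&=\xi/40+u_k,&&\|u_k\|_\infty\le\varepsilon,\ \ k=1,\dots,50,\\
x_{\rm c}^+&=\tfrac45\textstyle\sum_kx_k-u_{\rm c},&&u_{\rm c}\in\Delta,
\end{aligned}$$
where
$$\Delta=\{(y,z):-1\le z\le\tfrac16-\tfrac15|y-\tfrac{11}{16}|\}.$$
This triangle lies in $[-7,7]^2$ and contains the disc of radius $1/40$ about the origin. The state constraint is $\|x\|_\infty\le4L$. The source has stage cost $\varepsilon^2\|\xi\|^2+\varepsilon r(\mu,\nu)$, with
$$r(\mu,\nu)=\mu^2+\|\nu-4\mu\mathbf 1\|^2.$$
Every other subsystem has stage cost $\varepsilon^2\|x_i\|^2+\varepsilon\|u_i\|^2$.

**Step 2: $\mathcal C$ contains the unit ball.** For each relay $j$, consider the design
$$\mu=0,\qquad\nu=-2\Pi\xi,\qquad u_k=0,\qquad u_{\rm c}=\tfrac45\sum_{k\ne j}x_k,$$
with radii $a_{\rm s}=a_j=a_{\rm c}=L/40$ and $a_k=1/1600$ for $k\ne j$. Condition (3) holds. On $\mathcal E(a)$ we have $\|\nu\|\le1/20$ and $\|u_{\rm c}\|\le1/40$, so the design is admissible.

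Let the weights $w_i$ be either all $1$, or $w_i=a_{\rm s}/a_i$. In both cases $w_{\rm s}=w_j=w_{\rm c}=1$ and $1\le w_k\le40L$. For $\varepsilon\le1/100$,
$$\sum_iw_i\big(\|x_i^+\|^2+\ell_i\big)\le\frac{1+\frac54L}{L^2}\|x_{\rm s}\|^2+\frac{16}{25}\|x_j\|^2+32\varepsilon\sum_{k\ne j}\|x_k\|^2+\varepsilon^2\sum_{i\ne\rm s}w_i\|x_i\|^2\le\sum_iw_i\|x_i\|^2.$$
Hence the design is both certified and LMI-feasible.

Any $x$ with $\|x\|\le1$ is the average of fifty points. The $j$-th has blocks $x_{\rm s}$, $50x_j$ and $x_{\rm c}$, and is zero at the other relays. Since $\theta L/40=50$, it lies in $\theta\mathcal E(a)$ for the $j$-th design. Convexity of $\mathcal C$, or of $\widetilde{\mathcal X}$, gives $x\in\mathcal C$.

**Step 3: reduction to the source.** Drop the state and terminal constraints from $(\mathcal P)$; they are checked in Step 6. The relaxed problem is strictly convex in the inputs. Put $S=T-2\ge1$. The relays and the collector have no memory of their own state:
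$$x_k(t+1)=\xi_t/40+u_k(t),\qquad x_{\rm c}(t+2)=\xi_t+\tfrac45\sum_ku_k(t)-u_{\rm c}(t+1).$$
Their inputs can thus be minimized out separately for each $t$. Minimize also over the last two source inputs. Up to a constant, the cost becomes
$$\varepsilon\sum_{t=0}^{S-1}r(\mu_t,\nu_t)+\sum_{t=1}^{S-1}\psi(\xi_t)+\Psi(\xi_S), \tag{7}$$
where $\psi$ and $\Psi$ are finite convex functions. The function $\psi(\xi_t)$ collects $\varepsilon^2\|\xi_t\|^2$ and the costs of $u_k(t)$, $x_k(t+1)$, $u_{\rm c}(t+1)$ and $x_{\rm c}(t+2)$. The function $\Psi$ collects all later terms, including $\|x(T)\|^2$.

Zero inputs give $0\le\psi(\xi)\le3\varepsilon^2\|\xi\|^2$. Comparing $\xi$ with $\xi\pm e_1$ and $\xi\pm e_2$, we obtain
$$\|g\|_\infty\le15\varepsilon^2\le\varepsilon/2\quad\text{for all }g\in\partial\psi(\xi),\ \xi\in[0,1]^2. \tag{8}$$

Let $\eta=1/300$. We claim that, for $|y-\frac23|\le3\eta$ and $|z-\frac13|\le3\eta$,
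$$\Psi(y,z)=\operatorname{dist}((y,z),\Delta)^2+\tfrac1{32}(2y-1)^2+O(\varepsilon).$$
For the lower bound, keep only the terminal costs of the collector and the relays. The second coordinate of $\xi_{S+1}$ is at least $2y-1>0$, and the relay inputs are $O(\varepsilon)$.

For the upper bound, use zero relay inputs, let $u_{\rm c}(S+1)$ be the point of $\Delta$ nearest to $(y,z)$, and apply the admissible inputs
$$\mu_S=\mu_{S+1}=-\tfrac12,\qquad\nu_S=(\tfrac12-2z,-\tfrac12),\qquad\nu_{S+1}=(\tfrac52-4y,\tfrac12).$$
They give $\xi_{S+1}=(0,2y-1)$ and $\xi_T=0$, which proves the claim.

In this range $|y-\frac{11}{16}|\le\frac15(z-\frac16)$, so the nearest point of $\Delta$ is the vertex $(\frac{11}{16},\frac16)$. Completing the square yields
$$\Psi(y,z)=\tfrac98(y-\tfrac23)^2+(z-\tfrac16)^2+\tfrac1{256}+O(\varepsilon). \tag{9}$$

**Step 4: a candidate solution.** Let $\Omega_T$ consist of the states with $\|x_k\|_\infty\le1$ for all relays, $\|x_{\rm c}\|_\infty\le50$, and
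$$\xi=\mathbf 1-(2\Pi)^{1-S}(\beta,\gamma),\qquad|\beta-\tfrac13|\le\eta,\quad|\gamma-\tfrac23|\le2\eta.$$
This set is compact and convex, has nonempty interior, and excludes the origin.

Fix an initial state in $\Omega_T$. For $|y-\frac23|\le\eta$, put all source inputs at times $t<S$ at their lower bounds, except that
$$\nu_0=-\tfrac12\mathbf 1+\sigma\,\Pi^{S-1}e_1,\qquad\sigma=2^{1-S}(y-1+2\gamma)\in(0,1+5\eta].$$
These inputs are admissible, and they produce
$$\xi_t=\mathbf 1-(2\Pi)^{t-S}(1-y,2\beta)\in[0,1]^2,\qquad1\le t\le S. \tag{10}$$
In particular, $\xi_S=(y,1-2\beta)$.

A change of $y$ moves $\xi_t$ by $2^{t-S}$ times as much. By (8) and (9), the cost (7) is therefore $\frac98(y-\frac23)^2+O(\varepsilon)$, plus a term independent of $y$. For small $\varepsilon$, its minimizer over $|y-\frac23|\le\eta$ is interior. Fix this $y$.

**Step 5: optimality.** Given $g_t\in\partial\psi(\xi_t)$ and $p_S\in\partial\Psi(\xi_S)$, define
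$$p_t=2\Pi p_{t+1}+g_t\quad(1\le t<S),\qquad(b_t,c_t)=\Pi^{S-t}p_t.$$
Set $\sigma_0=\sigma$ and $\sigma_t=0$ for $t\ge1$. The corresponding subgradient of (7) has the following three components at time $t$:
$$\varepsilon(3+2\sigma_t)+b_{t+1},\qquad3\varepsilon+c_{t+1},\qquad-\varepsilon(25+8\sigma_t)+b_{t+1}+c_{t+1}. \tag{11}$$
The first two belong to the coordinates $\Pi^{S-t-1}e_1$ and $\Pi^{S-t-1}e_2$ of $\nu_t$. The third belongs to $\mu_t$.

Since $y$ is an interior minimizer, the subdifferential sum rule lets us choose $g_t$ and $p_S$ so that the first component vanishes at $t=0$. Hence $|b_1|\le5.1\varepsilon$. By (8), $|b_{t+1}|\le\frac12(|b_t|+\varepsilon/2)$, so $|b_t|\le2.8\varepsilon$ for $t\ge2$.

By convexity and (9),
$$c_S\ge\frac{\Psi(\xi_S)-\Psi(\xi_S-\eta e_2)}{\eta}\ge\tfrac13-5\eta-O(\varepsilon)\ge\tfrac14.$$
The recursion gives $c_t\ge2c_{t+1}-\varepsilon/2$, so $c_t\ge\frac14$ for all $t$.

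For small $\varepsilon$, every component in (11) is thus positive, except for the one that vanishes. All inputs with a positive component are at their lower bounds. These are the optimality conditions for a convex function on a box, so the candidate is the unique minimizer of (7).

**Step 6: the closed loop.** Along the optimal plan, $\|\xi_t\|_\infty\le4$ for $t<T$. The relay states remain bounded by $1$ and the collector state by $50$ in the maximum norm. Moreover, $\|x(T)\|^2\le\Psi(\xi_S)<1$, so $x(T)\in\mathcal C$ by Step 2. The plan is therefore the unique solution of $(\mathcal P)$.

By (10) with $t=1$, the closed loop maps $(\beta,\gamma)$ to $(1-y,2\beta)$. Hence it maps $\Omega_T$ into itself. It is continuous there, since the relaxed problem is a strictly convex quadratic program over a fixed polytope. Brouwer's theorem gives an equilibrium in $\Omega_T$. ∎

As $T$ grows, the source states in $\Omega_T$ approach $\xi=\mathbf 1$, from which the origin cannot be reached. The theorem is thus consistent with long-horizon results on compact interior sets, such as [15].

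### 3.3. Nonconvex terminal constraints

The set $\mathcal X^\star$ is compatible with $V$, so one may give up convexity and look for a tractable approximation of it. The next result excludes this, even if the approximating set has no product structure.

**Theorem 2.** *Fix a rational $\theta\in(0,1]$. Consider networks of scalar subsystems with rational data, $|\mathcal N_i|\le3$, $V(x)=\|x\|^2$, and a given certified design. For a given rational state $\bar x$, it is NP-hard to distinguish between the following cases:*

*(a) $\bar x\in\theta\mathcal X^\star$;*

*(b) $\bar x$ belongs to no set that is compatible with $V$.*

*Hence, unless P = NP, one cannot assign to each network a set that is compatible with $V$, contains $\theta\mathcal X^\star$, and has a membership test running in time polynomial in the network data and the state.*

*Proof.* We reduce from Independent Set [20]. Take a graph with $N$ vertices, at least one edge, and a target size $1\le k\le N$. Number the edges $h=1,2,\dots$. Every subsystem has the form $x_i^+=f_i+u_i$:

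- There is one root, with $f_i=0$.
- Each vertex $v$ is a subsystem with $f_v=\delta x_{\rm root}$.
- For each edge $h$ and each of its endpoints $v$, there is a line of $2h$ subsystems. The first has $f_i=x_v/N$. For each later one, $f_i$ is $1-\delta$ times the preceding state.
- Each edge has a junction, for which $f_i$ is $1-\delta$ times the sum of the last states of its two lines.

Let $M$ be the number of subsystems and $\delta=1/(2000M^7)$. All states are bounded by $1/(\theta\delta)$. The vertices have
$$|u_v|\le1/\theta,\qquad\ell_v=\delta x_v^2+Ru_v^2,\qquad R=\frac1{\delta^2(N-k+\frac12)}.$$
All other subsystems have $|u_i|\le\delta$ and $\ell_i=\delta x_i^2+u_i^2$. Let $\bar x=e_{\rm root}/\delta$. The instance has polynomial size.

Let each junction use its input to cancel one of its lines, set all other inputs to zero, and take all radii equal to $\delta$. This design is admissible by (3). The form $V(x^+)+\ell$ is diagonal. Its coefficients are at most $N\delta^2+\delta$, $1/N+\delta$, $(1-\delta)^2+\delta$ and $\delta$ for the four types of subsystem. All are at most $1$, so the design is certified.

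*Suppose that $\mathcal I$ is an independent set of size $k$.* Put $u_v=-\delta x_{\rm root}$ for $v\notin\mathcal I$. Let each junction cancel a line that starts outside $\mathcal I$, and set the remaining inputs to zero. Use radius $1/(\theta\delta)$ at the root, radius $\delta$ at the vertices outside $\mathcal I$ and on their lines, and radius $1/\theta$ elsewhere.

Conditions (3) and (2b) hold. In $V(x^+)+\ell$ only the root coefficient changes, and it becomes
$$k\delta^2+\frac{N-k}{N-k+\frac12}+\delta\le1.$$
The design is certified and $\bar x\in\theta\mathcal E(a)$. This is case (a).

*Suppose that there is no independent set of size $k$.* If (b) fails, some admissible trajectory from $\bar x$ satisfies
$$\|x(t+1)\|^2+\ell(x(t),u(t))\le\|x(t)\|^2\quad\text{for all }t. \tag{12}$$
Let $y_v=x_v(1)=1+u_v(0)$. At $t=0$, (12) gives $\sum_v(y_v-1)^2\le N-k+\frac12$. Each $y_v<1/(4N)$ contributes more than $1-1/(2N)$ to this sum. Hence at least $k$ vertices have $y_v\ge1/(4N)$. Two of them, $v$ and $w$, are joined by some edge $h$.

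We also have $\|x(1)\|^2\le4N+(M-N)\delta^2\le4M$. For $t\ge1$, (12) then gives $\|x(t)\|\le2\sqrt M$ and $\|u(t)\|_\infty\le2M\delta$.

Let $A_0$ be the matrix $A$ with $\delta$ replaced by $0$. Then $\|A-A_0\|_\infty\le2\delta$, and $\|A_0^t\|_\infty\le2$ for all $t$. Let $z(1)$ equal $y$ on the vertices and zero elsewhere, and let $z(t+1)=A_0z(t)$. We have $\|x(1)-z(1)\|_\infty\le\delta$, and $\|x(t+1)-A_0x(t)\|_\infty\le6M\delta$ for $t\ge1$. Consequently, for $1\le t\le M$,
$$\|x(t)-z(t)\|\le12M^{5/2}\delta,\qquad\big|\|x(t)\|^2-\|z(t)\|^2\big|\le60M^3\delta.$$

Between the times $2h+1$ and $2h+2\le M$, the two signals of $z$ on edge $h$ merge. The signals on earlier edges have already vanished, and those on later edges only shift. Therefore
$$\|z(2h+2)\|^2-\|z(2h+1)\|^2=\frac{2y_vy_w}{N^2}\ge\frac1{8M^4}>120M^3\delta.$$
It follows that $\|x(2h+2)\|>\|x(2h+1)\|$, contradicting (12). This is case (b). ∎

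### 3.4. Arbitrary separable value functions

Theorems 1 and 2 keep the given $V$. We now allow it to be redesigned with full knowledge of the terminal set. For scalar subsystems, call $W(x)=\sum_iW_i(x_i)$ *monotone separable* if each $W_i:\mathbb R\to[0,\infty)$ vanishes at $0$ and is nondecreasing on $[0,\infty)$. This includes all sums of nonnegative convex functions that vanish at $0$.

**Theorem 3.** *Let $k\ge6$, $M=k2^k$ and $\theta=64/2^k$, so that $\theta\le64(\log_2M)/M$. There is a network of $M$ identical scalar subsystems, each driven by two others, with $V(x)=\|x\|^2$, such that:*

*(a) no convex set containing $\theta\mathcal X^\star$, and no set containing $\theta\widetilde{\mathcal X}$, is compatible with a monotone separable function;*

*(b) a single certified design satisfies $\mathcal E(a)\supseteq\frac\theta3\mathcal X$.*

On this network, convex adaptation with the best monotone separable value function thus covers less than three times the fraction covered by one offline set.

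*Proof.* We use the wrapped butterfly graph. Its nodes are $(l,w)$, with $l\in\mathbb Z_k$ and $w=(w_0,\dots,w_{k-1})\in\{0,1\}^k$. If $w_l=0$ and $w'$ is $w$ with bit $l$ flipped, call $j=(l,w)$ and $j'=(l,w')$ a *pair*. Its *children* are $(l+1,w)$ and $(l+1,w')$. Every node belongs to exactly one pair and is a child of exactly one pair.

Let $\varepsilon=1/(8k)$ and $\tau=2^k/32=2/\theta$. Each child $i$ of a pair $(j,j')$ obeys
$$x_i^+=\tfrac{1+\varepsilon}2(x_j+x_{j'})+u_i,\qquad|u_i|\le\varepsilon,\qquad|x_i|\le\tau+\tfrac14.$$
Its stage cost is $\ell_i=q(x_i^2+u_i^2)$, where $q>0$ is sufficiently small, depending on $k$.

We first show that $\tau e_i\in\mathcal X^\star\cap\widetilde{\mathcal X}$ for every node $i$. Bit flips, together with simultaneous rotations of layers and bits, act transitively on the network. We may therefore take $i=(0,0)$. Put
$$f=\tfrac{1+\varepsilon}2,\qquad f'=\tfrac{1-7\varepsilon}2,\qquad g=\tfrac{1+3\varepsilon}2.$$
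Let both children of $(j,j')$ use the input $-4\varepsilon x_{j'}$, so that their next state is $fx_j+f'x_{j'}$. For $0\le l<k$, take
$$a_{(l,w)}=\tfrac14(1-2\varepsilon)^l+\begin{cases}\tau g^l&\text{if }w_l=\dots=w_{k-1}=0,\\0&\text{otherwise.}\end{cases}$$
Then $a_{j'}\le\frac14$ for every pair, so (2b) holds. Each child $i$ of $(j,j')$ satisfies
$$ga_j+f'a_{j'}\le a_i. \tag{13}$$
For $l<k-1$ this is an equality, because $g+f'=1-2\varepsilon$. For $l=k-1$, the left side is at most $\frac14e^{-1/4}+\frac1{32}e^{3/8}<\frac14\le a_i$. Since $f\le g$, (3) follows.

Next, $2(f^2+f'^2)=1-6\varepsilon+25\varepsilon^2<1$, which gives (4) for small $q$. For (6), the Cauchy–Schwarz inequality gives
$$(fx_j+f'x_{j'})^2\le(f^2a_j+f'^2a_{j'})\left(\frac{x_j^2}{a_j}+\frac{x_{j'}^2}{a_{j'}}\right).$$
Since $2f^2<g$ and $2f'^2<f'$, (13) shows that the first factor is less than $a_i/2$ for both children. Summing over the pairs gives (6) for small $q$. The design is thus certified and LMI-feasible, and its terminal set contains $\tau e_{(0,0)}$.

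(a) Since $\theta\tau=2$, convexity implies that either kind of set contains $e_j+e_{j'}$ for every pair. From this state, every admissible input leaves both children $i,i'$ at a value of at least $(1+\varepsilon)-\varepsilon=1$. Compatibility with a monotone separable $W$ would imply
$$W_i(1)+W_{i'}(1)+2q\le W_j(1)+W_{j'}(1).$$
Sum this over all pairs. Each $W_i(1)$ appears once on each side, which leaves $Mq\le0$, a contradiction.

(b) Take $a_i=\frac34$ and $u_i=-\frac23\varepsilon(x_j+x_{j'})$. The closed-loop matrix is $1-\varepsilon/3$ times a doubly stochastic matrix, so the design is certified for small $q$. Finally, $\frac\theta3(\tau+\frac14)\le\frac34$. ∎

### 3.5. Stability with adaptive value functions

All three obstructions involve a value function that is fixed before the radii are chosen. Following the general idea of optimizing the value function online [10–12], we let it depend on them. Let $\bar a$ be an upper bound on the radii of all admissible designs, which exists because $\mathcal X$ is bounded. Define
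$$W_a(x)=\sum_i\frac{\bar a\,V_i(x_i)}{a_i}. \tag{14}$$
This function is jointly convex in $(x,a)$. Its $i$-th term is the least value of $\bar a\,\omega_i$ subject to the local LMI
$$\begin{bmatrix}a_iP_i^{-1}&x_i\\x_i^\top&\omega_i\end{bmatrix}\succeq0.$$
Replacing $V(x(T))$ by $W_a(x(T))$ in the scheme of [1] therefore gives a semidefinite program with the same coupling structure.

**Theorem 4.** *Suppose that $\widetilde{\mathcal X}$ has nonempty interior, and let $T\ge1$. The problem*
$$J^*(x(0))=\min\ W_a(x(T))+\sum_{t=0}^{T-1}\ell(x(t),u(t)),$$
*over admissible trajectories and LMI-feasible designs with $x(T)\in\mathcal E(a)$, has the same feasible initial states as the scheme of [1]. It is recursively feasible, and the origin of its closed loop is exponentially stable on the whole feasible set. The infinite-horizon closed-loop cost is at most $J^*(x(0))$.*

*Proof.* On $\mathcal E(a)$ we have $V_i(x_i)/a_i\le\|P_i\|a_i$. The new objective is thus finite and continuous on the old feasible set. That set is compact by (2) and (6), so the minimum is attained and $J^*$ is bounded.

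Take an optimal solution and write $x(T)=Ds$ with $\|s_j\|\le1$ for all $j$. By (2), the input $u=Ys$ is admissible and the successor $x^+$ lies in $\mathcal E(a)$. Multiply (6) by $\bar a$ and use $a_i\le\bar a$, noting that (6) forces $\ell_i=0$ if $a_i=0$. This gives
$$W_a(x^+)+\ell(x(T),u)\le W_a(x(T)). \tag{15}$$
The shifted plan with the same design is therefore feasible, and
$$J^*(x(1))\le J^*(x(0))-\ell(x(0),u(0)).$$
Summing along the closed loop gives the cost bound.

Since $\widetilde{\mathcal X}$ has nonempty interior, it contains a point with all blocks nonzero. Hence some LMI-feasible design has radii $a^0>0$. By (15), $J^*\le W_{a^0}$ on the neighborhood $\mathcal E(a^0)$ of the origin. As $J^*$ is bounded and $\ell$ is positive definite, there are $c_1,c_2>0$ with $c_1\|x\|^2\le\ell(x,u)$ and $c_1\|x\|^2\le J^*(x)\le c_2\|x\|^2$ on the feasible set. Thus $J^*$ contracts by the factor $1-c_1/c_2$ at every step. ∎

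The same argument shows that Theorem 3(a) is tight for $\widetilde{\mathcal X}$ up to a factor $O(\log M)$. Under the assumption of Theorem 4, choose for each $i$ an LMI-feasible design with maximal $a_i$, and average these $M$ designs. The resulting set $\mathcal E(a)$ contains $\widetilde{\mathcal X}/M$. By (15), it is compatible with the fixed separable quadratic function $W_a$.

## 4. Examples

### 4.1. Illustrative example

The failure of the scheme of [1] can be checked by hand. Consider three scalar subsystems
$$x_1^+=u_1,\qquad x_2^+=\tfrac12x_1,\qquad x_3^+=x_1-8x_2+u_3,$$
with $|u_1|,|u_3|\le1$ and $|x_i|\le50$. Let $V(x)=\|x\|^2$ and
$$\ell_1=\tfrac14x_1^2+\tfrac12u_1^2,\qquad\ell_2=\tfrac14x_2^2,\qquad\ell_3=\tfrac14x_3^2+\tfrac1{200}u_3^2.$$
The controller $u_1=0$, $u_3=8x_2-x_1$, with all radii equal to $1/9$, is certified.

The design $K=0$, $a=(\frac12,\frac12,50)$ is admissible by (3). For it, (6) reads
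$$(x_1-8x_2)^2\le50\big(x_1^2+\tfrac32x_2^2\big)+\tfrac34x_3^2.$$
This holds by the Cauchy–Schwarz inequality, since $1+128/3<50$. Yet (4) fails at $(0,\frac12,0)$, which disproves [1, Theorem 5].

Now take $T=2$ and an initial state with $x_1\in[\frac34,1]$, $|x_2|\le1$ and $|x_3|\le10$. Without the state and terminal constraints, the problem separates. It gives $u_1(1)=0$, and $(v,w)=(u_1(0),u_3(1))$ minimizes
$$v^2+\tfrac1{200}w^2+(v+w-4x_1)^2$$
over $[-1,1]^2$. Both partial derivatives are nonpositive at $(1,1)$, so this point is optimal. The plan respects the state constraints and ends at $(0,\frac12,2-4x_1)\in\mathcal E(a)$. It is therefore the solution of the scheme of [1].

The controller applies $u_1=1$ forever, and the state reaches the equilibrium $(1,\frac12,-2)$ within three steps. Zero input would bring it to the origin in three steps, since $A^3=0$.

### 4.2. Sharpness of the weights

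The function (14) can be much larger than $V$, but it cannot be scaled down in general. Fix $\kappa>1$ and $0<q\le1/\kappa$, and put $c=\sqrt{(1-q)\kappa}$. Consider
$$x_1^+=u_1,\qquad x_2^+=cx_1+u_2,\qquad|x_1|\le1,\quad|x_2|\le\kappa,\quad|u_i|\le q,$$
with $V(x)=\|x\|^2$, $\ell_1=q(x_1^2+u_1^2)$ and $\ell_2=x_2^2+qu_2^2$. The controller $u=(0,-cx_1)$ is certified for small radii.

The design $K=0$, $a=(1,\kappa)$ is admissible and satisfies (6) with equality. With $\bar a=\kappa$, the state $x=(1,0)$ has $V(x)=1$ and $W_a(x)=\kappa$. Every admissible trajectory from $x$ costs at least $(c-q)^2$, which tends to $\kappa$ as $q\to0$. Any value function compatible with a set containing $x$ must be at least this large at $x$.

## 5. Conclusion

In this paper, we bounded what online adaptation of terminal gains and terminal sets can guarantee under a fixed separable value function. With the offline function, no fixed fraction of the intended region can be covered on all networks, either by a convex constraint that guarantees convergence or, unless P = NP, by a tractable constraint with the standard decrease condition. With the best monotone separable function, the worst-case fraction for convex sets under that condition is $O(\log M/M)$. Weighting the local value functions by the inverse radii restores stability for the scheme of [1] without losing any feasible state, provided its terminal region has nonempty interior.

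These are worst-case results and do not contradict the simulations in [1]. Theorems 2 and 3 concern the standard certificate and do not themselves assert closed-loop instability. Future work includes closing the logarithmic gap in Theorem 3 and extending it to value functions that couple neighboring subsystems.
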